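\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\title{Detecting Several Planted Communities\\ in Sparse Contextual Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Nandy and Sadhu considered two planted communities observed through $m$ bounded-degree networks and high-dimensional Gaussian covariates. They proved that the detection threshold is $\Lambda:=\lambda_1^2+\dots+\lambda_m^2+\mu^2/\gamma=1$, and left open the case of $q>2$ communities. We show that the validity of this formula depends on a critical number of communities, $q_*=4+2\mu^3/(\gamma\Lambda^2)$. For $q\le4$, the threshold for detection and weak recovery is $\Lambda=1$ at all degrees. For $5\le q\le q_*$ it is still exactly $\Lambda=1$, provided the degrees are at least $1$ and the networks supply at most a $1/(10q)$ share of the signal. Some bound on this share is necessary. For $q>q_*$, both tasks are possible strictly below $\Lambda=1$. The results also cover layers that each see a single community, when these have equal strength and average degree at least $7$.
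\end{abstract}

\section{Introduction}
Many data sets record several kinds of relationship among the same individuals, along with a long vector of attributes for each individual. One would like to know how strong these sources must jointly be before a hidden grouping becomes visible. The contextual multi-layer block model of Ma and Nandy \cite{MN} makes the question precise. For bounded degrees and two communities, Chatterjee, Nandy and Sadhu \cite{CNS} proved that the signal-to-noise ratios of the sources add up, and that the transition occurs when the sum passes $1$. They asked what happens with more communities, in particular when each layer carries information about only one of them. This paper takes up both questions.

Fix $q\ge2$ and put $r=q-1$. Choose $e_1,\dots,e_q\in\mathbb R^r$ with $e_a\cdot e_b=q\mathbf 1\{a=b\}-1$, so that $\sum_ae_a=0$ and $\sum_ae_ae_a^\top=qI$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $[q]$. Given the labels, the edges of the networks $\bm G_1,\dots,\bm G_m$ are independent, with
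\begin{equation}\label{eq:G}
\Pro\big[(i,j)\in E(\bm G_k)\mid\bm\sigma\big]=\frac{d_k}{n}\big(1+\theta_k\,e_{\sigma_i}^\top P_k\,e_{\sigma_j}\big),\qquad d_k>0,\quad 0\le\theta_k<1 .
\end{equation}
Here $d_k$ is the average degree, and $P_k$ is a projection of one of two kinds.
\begin{itemize}
\item A \emph{global} layer has $P_k=I$. This is the usual assortative block model, with rates $a_k=d_k(1+r\theta_k)$ within communities and $b_k=d_k(1-\theta_k)$ between them.
\item A layer \emph{specialized} to community $c$ has $P_k=e_ce_c^\top/r$. It sees only whether a label equals $c$. Specialized layers come in sets of $q$, one for each community, with common $(d_k,\theta_k)$. For $q=2$ they count as global.
\end{itemize}
Each subject also has a covariate vector
\begin{equation}\label{eq:B}
B_i=\sqrt{\mu/n}\;\bm Ue_{\sigma_i}+Z_i\in\mathbb R^p,\qquad n/p\to\gamma\in(0,\infty),
\end{equation}
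where the latent matrix $\bm U\in\mathbb R^{p\times r}$ and the $Z_i$ have independent standard Gaussian entries. Define
\[
\lambda_k^2=\frac{d_k\theta_k^2\operatorname{rank}P_k}{r},\qquad
\lambda^2=\sum_{k=1}^m\lambda_k^2,\qquad
\Lambda=\lambda^2+\frac{\mu^2}{\gamma},\qquad
q_*=4+\frac{2\mu^3}{\gamma\Lambda^2}.
\]
We assume $\Lambda>0$. For $q=2$, this is the model of \cite{CNS}, with the same $\lambda_k$, $\mu$ and $\gamma$.

\emph{Rescaling} by $\beta>0$ means multiplying $(d_1,\dots,d_m,\mu,\gamma)$ by $\beta$. It amounts to observing $\beta$ times as many subjects, with the edge probabilities and covariate means unchanged. Rescaling multiplies $\Lambda$ by $\beta$, and it leaves $q_*$ and the network share $\lambda^2/\Lambda$ fixed.

\subsection{Survey of related literature}
The contextual block model is due to Deshpande, Sen, Montanari and Mossel \cite{DSMM}. Lu and Sen \cite{LS} found its threshold at bounded degree, and \cite{CNS} extended this to several layers. Gong, Huang and Li \cite{GHL} allow noisy copies of the labels in different layers and attain the threshold in polynomial time. All these papers treat two communities, and \cite{GHL} again lists more communities as open. For $q\ge3$, the second moment bounds of \cite{BMNN,BMVVX} stop short of $\Lambda=1$.

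For a single network without covariates, $\Lambda=1$ is the Kesten--Stigum bound. The role of the number four there is known from Sly \cite{Sly} and from the expansions of \cite{RSZ}. Mossel, Sly and Sohn proved sharpness for $q=3,4$ at large degree \cite{MSS1}, and showed that contiguity holds below the weak recovery threshold \cite{MSS2}. Two recent OpenAI preprints settle reconstruction on regular and Poisson trees at all degrees, for three states \cite{OAI3} and for the ferromagnetic four-state model \cite{OAI4}. The latter proof is computer-assisted. We do not use these results, and we do not claim the case of one global layer without covariates as new. For covariates without networks, Lesieur et al.\ \cite{Les} predicted by non-rigorous methods that the spectral threshold stops being optimal beyond $4+2\sqrt\gamma$ clusters. This is the value of $q_*$ at $\lambda=0$, $\Lambda=1$. We know of no earlier sharp threshold for sparse networks with covariates and $q\ge3$, or for specialized layers.

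Several of our tools come from earlier work. Subadditivity of $\chi^2$-information for binary labels appears in \cite{EKPS,AB}, and additivity of the symmetrized entropy was exploited by Formentin and K\"ulske \cite{FK}. Revealing a few labels to decorrelate the posterior is the pinning method of \cite{Mon,CKPZ}. Perturbation arguments for concentration and for the cavity equations appear in \cite{BP,DM}. Restricting the second moment to small overlaps is an idea from \cite{MSS2}.

\subsection{Summary of our results}
\begin{enumerate}
\item Section \ref{sec:test} gives the detection threshold. The formula of \cite{CNS} holds for $q\le4$ and fails for $q>q_*$. In between, it holds when the network share is at most $1/(10q)$. Thus covariates can make the additive threshold exact for any number of communities, although networks alone never do so for $q\ge5$.
\item Section \ref{sec:rec} gives the same conclusions for weak recovery. Whenever our lower bound applies, recovery is also impossible at $\Lambda=1$.
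\item Section \ref{sec:bp} contains the main ingredients. We prove the belief propagation fixed point equation for the combined sparse and dense model. We analyse it using an information inequality: for $q\le4$, $\chi^2$-information is subadditive on observations whose symmetrized entropy does not exceed their $\chi^2$-information.
\end{enumerate}

\section{Testing for the Planted Communities}\label{sec:test}
Let $\Pro_1$ be the law of the networks and covariates. Let $\Pro_0$ be their law when $\mu$ and all $\theta_k$ are set to zero, with the degrees unchanged. We test
\[
\bm H_0:\ \text{the data have law }\Pro_0\qquad\text{vs}\qquad\bm H_1:\ \text{the data have law }\Pro_1 .
\]
Only the impossibility results use the next assumption. It is empty when $q\le4$ and all layers are global.

\begin{assum}\label{as}
Every specialized layer has $d_k\ge7$. If $q\ge5$, then every layer has $d_k\ge1$, and $\lambda^2\le\Lambda/(10q)$.
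\end{assum}

\begin{thm}\label{thm:test}
Let $q\ge2$.
\begin{enumerate}
\item If $\Lambda>1$, then $\Pro_1$ and $\Pro_0$ are asymptotically mutually singular.
\item If $\Lambda<1$, $q\le q_*$ and Assumption \ref{as} holds, then $\Pro_1$ is contiguous to $\Pro_0$.
\item If $q>q_*$, there is $\Lambda_0<1$, unchanged by rescaling, such that $\Pro_1$ and $\Pro_0$ are asymptotically mutually singular whenever $\Lambda\ge\Lambda_0$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:main}. Under Assumption \ref{as}, the theorem says that the detection threshold is $\Lambda=1$ \emph{if and only if} $q\le q_*$. The condition $q\le q_*$ is automatic for $q\le4$. In particular, $q=2$ gives Theorem 2.1 of \cite{CNS}. (Their model permits $\theta_k=1$, which forces $\Lambda>1$ there. Resampling each vertex pair from the null with a small probability reduces that case to part 1.)

For an example, take three or four communities and one specialized layer per community, each of degree $d\ge7$. The threshold is then
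\[
\frac{q}{q-1}\,d\theta^2+\frac{\mu^2}{\gamma}=1 .
\]

\begin{rem}
For $q\ge5$, part 2 needs some bound on the network share. By part 3 with $\mu=0$, the networks alone allow detection at some $\lambda^2<1$. Adding covariates with $\mu^2/\gamma=(1-\lambda^2)/2$ and $\mu$ large gives a detectable model with $\Lambda<1$ and $q\le q_*$. For large $q$, a single network can allow detection at $\lambda^2=O(\log q/q)$ \cite{BMNN}. So the order $1/q$ in Assumption \ref{as} is optimal up to a factor $\log q$.
\end{rem}

\section{Weak Recovery of the Planted Communities}\label{sec:rec}
For two labelings, let $\Omega(\bm\sigma,\bm\sigma')=n^{-1}\sum_ie_{\sigma_i}e_{\sigma_i'}^\top$ be their overlap matrix.

\begin{defn}
An estimator $\hat{\bm\sigma}$ achieves weak recovery if $\liminf_n\E\|\Omega(\bm\sigma,\hat{\bm\sigma})\|_F>0$ under $\Pro_1$.
\end{defn}

For $q=2$ this is the definition in \cite{CNS}. If the overlap tends to zero, the proportion of correct labels tends to $1/q$ under every relabeling.

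\begin{thm}\label{thm:rec}
Weak recovery is possible in cases 1 and 3 of Theorem \ref{thm:test}. If $\Lambda\le1$, $q\le q_*$ and Assumption \ref{as} holds, then $\E\|\Omega(\bm\sigma,\hat{\bm\sigma})\|_F\to0$ for every estimator.
\end{thm}

This is also proved in Appendix \ref{app:main}.

\section{Belief Propagation and its Fixed Points}\label{sec:bp}
In this section and in Appendices \ref{app:cav}--\ref{app:fix}, we rescale the parameters so that
\[
\lambda^2+\kappa=1,\qquad\text{where }\kappa=\mu^2/\gamma,\qquad\text{and hence }q_*=4+2\kappa\mu .
\]
Let $S(N,p,\varepsilon)$ be the system \eqref{eq:G}--\eqref{eq:B} with $N$ subjects, in which each label is also revealed independently with probability $\varepsilon$. Now $n$ is a real scale parameter, with $N/n\to\beta>0$ and $n/p\to\gamma$. The original model is $S(N,p,0)$ with $\beta=\Lambda$. If $\Lambda\le1$, this normalization does not lower the degrees, so it preserves Assumption \ref{as}.

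Under the null, revealed values are independent and uniform. Write $L$ for the likelihood ratio, and $\K(N,p,\varepsilon)=\E\log L$ for its mean logarithm under the planted law. Constants $C$ depend only on the fixed parameters and may change from line to line.

\paragraph{Posterior laws.}
For $f\in\mathbb R^q$ put $\av f=q^{-1}\sum_af_a$. Products of vectors are coordinatewise. We encode a posterior on $[q]$ as $(1+x_a)/q$, where $\av x=0$. The posterior mean $\bar e=q^{-1}\sum_a(1+x_a)e_a$ satisfies $x_a=e_a\cdot\bar e$ and $|\bar e|^2=\av{x^2}\le r$.

A law $W$ of $x$ is \emph{symmetric} if it is invariant under permutations of the coordinates. It describes the observation whose law given label $a$ is $Q_a=(1+x_a)W(dx)$. We call $\delta_0$ trivial, and write $W_{\rm id}$ for the law of a revealed label. Two conditionally independent observations combine to $W\star V$, the law of
\[
x\star w=\frac{x+w+xw-s}{1+s},\qquad s=\av{xw},
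\]
under $(1+s)W(dx)V(dw)$. The normalized $\chi^2$-information and symmetrized entropy are
\[
A(W)=\frac1r\E\av{x^2},\qquad J(W)=\frac1r\E\av{x\log(1+x)}=\frac1qD_{\rm KL}(Q_1\|Q_2).
\]
The last expression shows that $J$ is additive under $\star$.

\paragraph{The recursion.}
A neighbour in layer $k$ with posterior $x$ sends the message $(K_kx)_a=\theta_ke_a^\top P_k\bar e$. Let $V_k$ be the law of $K_kx$, for $x\sim W$, after a uniform permutation of its coordinates. Specialized layers come in complete sets, so
\begin{equation}\label{eq:schur}
\sum_kd_kV_k=\sum_kd_k\,\mathrm{Law}(K_kx),\qquad\sum_kd_k\theta_k^2P_k=\lambda^2I,\qquad\sum_kd_kA(V_k)=\lambda^2A(W).
\end{equation}
Let $F_t(W,\beta,h)$ be the posterior law of a label $\sigma$ given $\mathrm{Poisson}(t\beta d_k)$ observations from each $V_k$ and the Gaussian observation $\sqrt{th}\,e_\sigma+\mathsf N(0,I)$. The fixed point equation, for symmetric $W$, is
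\begin{equation}\label{eq:fix}
W=\varepsilon W_{\rm id}+(1-\varepsilon)F_1(W,\beta,h),\qquad h=\frac{\beta\kappa A(W)}{1+\beta\mu A(W)} .
\end{equation}

Let $\mathsf a(N,p,\varepsilon)\in[0,1]$ be the value of $A$ for the posterior law of $\sigma_1$ in $S(N,p,\varepsilon)$. It is nondecreasing in each argument. Call a sequence $(N,p,\varepsilon_n)$ \emph{stable} if
\[
\mathsf a(N+1,p,\varepsilon_n+n^{-1/4})-\mathsf a(N,p-2,\varepsilon_n)\to0 .
\]
Along the chain $(N+j,\,p+2j,\,\varepsilon+jn^{-1/4})$, $0\le j\le n^{1/8}$, some step increases $\mathsf a$ by $O(n^{-1/8})$. So any sequence with fixed $\varepsilon<1$ becomes stable after raising $N$ and $p$ by at most $2n^{1/8}$, and $\varepsilon$ by $o(1)$.

\begin{thm}\label{thm:cav}
Consider a stable sequence along which $\varepsilon_n\to\varepsilon\in[0,1)$ and the posterior law of $\sigma_1$ converges to $W$.
\begin{enumerate}
\item For fixed $\ell$, the distance between the posterior of $(\sigma_1,\dots,\sigma_\ell)$ and the product of its marginals tends to zero in probability.
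\item $W$ is symmetric and solves \eqref{eq:fix}.
\item $\liminf\,[\K(N+1,p,\varepsilon_n)-\K(N,p,\varepsilon_n)]\ge c_0A(W)^6$. The constant $c_0>0$ does not depend on $\varepsilon$, and is uniform for $\beta$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{thm}

For $q\ge3$, $A$ is not subadditive under $\star$ in general. Call a symmetric law \emph{skewed} if $J(W)\le A(W)$.

\begin{thm}\label{thm:sub}
Let $W$ and $V$ be nontrivial and skewed. If $q\in\{3,4\}$, then $A(W\star V)<A(W)+A(V)$. If $q\ge5$, then $A(W\star V)\le A(W)+A(V)+(2q-5)A(W)A(V)$.
\end{thm}

We never need $\star$ to preserve skewness. The functional $J$ grows linearly along $t\mapsto F_t$. Hence $F_t$ is automatically skewed at any time when $A$ has caught up with $J$, and those are the only times when the inequality is needed. This gives part 1 of the next theorem.

\begin{thm}\label{thm:fix}
The solutions of \eqref{eq:fix} have the following properties.
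\begin{enumerate}
\item If $q\le q_*$ and Assumption \ref{as} holds, the only solution for $\beta=1$, $\varepsilon=0$ is trivial.
\item If $\beta>1$, there is $A_0>0$ such that every solution with $\varepsilon>0$ has $A(W)\ge A_0$.
\item If $q>q_*$, there is $A_0>0$ such that, for all small $\delta>0$, every solution for $\beta=1-\delta$, $\varepsilon=\delta^{3/2}$ has $A(W)\ge A_0$.
\end{enumerate}
\end{thm}

The value of $q_*$ comes from two competing second-order terms. Combining weak observations gains $(q-4)A^2/2$. Having to estimate $\bm U$ loses $\kappa\mu A^2$, through the denominator of $h$. The three theorems of this section are proved in Appendices \ref{app:cav}, \ref{app:sub} and \ref{app:fix}.

\section{Conclusion and Limitations}
We have extended the additive threshold of \cite{CNS} to several communities and to specialized layers, and identified the number of communities at which it breaks down.

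Our positive results use the likelihood ratio and the posterior. We give no efficient algorithm. For $q>q_*$ we do not locate the true threshold. For $5\le q\le q_*$ we do not determine when it equals $1$ once the network share exceeds $1/(10q)$. The constants $7$ and $10$ are not optimized. Unbalanced communities, disassortative layers and specialized layers of unequal strength are not covered.

\appendix
\section{Proof of Theorems \ref{thm:test} and \ref{thm:rec}}\label{app:main}
The first lemma is stated in the original parametrization.

\begin{lem}\label{lem:second}
Let $\bm\sigma'$ be a posterior sample, and suppose $\Omega(\bm\sigma,\bm\sigma')\to0$ in probability along a subsequence. Along that subsequence, $(\log L)_+/n\to0$ in $\Pro_1$-probability. If also $\Lambda<1$, then $L$ is tight under $\Pro_1$.
\end{lem}
\begin{proof}
Let $L_{\bm\sigma}$ be the likelihood ratio given the labels. For labelings $\bm\sigma,\bm\tau$ with overlap $\Omega$ and $\mu\|\Omega\|_F<1$, direct integration gives
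\[
\E_0L_{\bm\sigma}L_{\bm\tau}=\det(I-\mu^2\Omega^\top\Omega)^{-p/2}\prod_k\prod_{i<j}\Big(1+\frac{d_k\theta_k^2}{n-d_k}(e_{\sigma_i}^\top P_ke_{\sigma_j})(e_{\tau_i}^\top P_ke_{\tau_j})\Big).
\]
Summed over all ordered pairs $(i,j)$, the product of the two inner brackets equals $n^2\|P_k\Omega P_k\|_F^2\le n^2\|P_k\Omega\|_F^2$. Its diagonal terms are nonnegative. By \eqref{eq:schur}, for small $\eta$ and $\|\Omega\|_F\le\eta$,
\begin{equation}\label{eq:sm}
\E_0L_{\bm\sigma}L_{\bm\tau}\le\exp\big\{\tfrac n2(\Lambda+C\eta^2+o(1))\|\Omega\|_F^2\big\}.
\end{equation}
Put $L^\eta=q^{-n}\sum_{\bm\tau}L_{\bm\tau}\mathbf 1\{\|\Omega(\bm\sigma,\bm\tau)\|_F\le\eta\}$. The ratio $L^\eta/L$ is the posterior probability of overlap at most $\eta$ with the truth. So $L\le2L^\eta$ with probability tending to one. Moreover,
\[
\E_1L^\eta=\E\big[\mathbf 1\{\|\Omega\|_F\le\eta\}\,\E_0L_{\bm\sigma}L_{\bm\tau}\big],
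\]
where on the right $\bm\sigma,\bm\tau$ are independent and uniform. This is at most $e^{C\eta^2n}$. Markov's inequality and $\eta\downarrow0$ give the first claim.

Now let $\Lambda<\Lambda'<1$. For independent labelings, $\Omega$ is an average of i.i.d.\ bounded centred vectors in $\mathbb R^{r^2}$ with identity covariance. Bernstein's inequality on a fine net of the unit sphere gives $\Pro(\|\Omega\|_F\ge t)\le Ce^{-\Lambda'nt^2/2}$ for $t\le\eta$, if $\eta$ is small. Together with \eqref{eq:sm}, this gives $\E_1L^\eta=O(1)$ for small $\eta$. Hence $L$ is tight.
\end{proof}

\subsection{Proof of the lower bound}
Assume $\Lambda\le1$, $q\le q_*$ and Assumption \ref{as}. Write $\E_\Y$ for expectation given the data $\Y$. Expanding the square shows that every estimator, randomized or not, satisfies
\[
\E\|\Omega(\bm\sigma,\hat{\bm\sigma})\|_F^2\le r\,\E\big|\E_\Y[e_{\sigma_1}\cdot e_{\sigma_2}]\big|+o(1).
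\]
The expectation on the right can only increase if more data are supplied. Enlarge the system to a stable one with $\beta=1$ and $\varepsilon_n\to0$. By Theorems \ref{thm:cav}(2) and \ref{thm:fix}(1), every subsequential limit $W$ is trivial. Theorem \ref{thm:cav}(1) then shows that the right side tends to zero. This proves the impossibility claim in Theorem \ref{thm:rec}.

If $\Lambda<1$, apply this to a posterior sample. By Lemma \ref{lem:second}, $L$ is tight under $\Pro_1$. Contiguity follows from $\Pro_1(E)\le M\,\Pro_0(E)+\Pro_1(L>M)$.\qed

\subsection{Proof of the upper bound}
The increment $\K(N+1,p,\varepsilon)-\K(N,p,\varepsilon)$ is a Kullback--Leibler divergence. It compares the system with $N+1$ subjects to the same system with the last subject's data redrawn from the null. Deleting the first subject and applying data processing shows that it is nondecreasing in $N$. Also, $\K$ is nonnegative and nondecreasing in $p$, and
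\[
\K(N,p,\varepsilon)\le\K(N,p,0)+\varepsilon N\log q .
\]

Let $\beta_1<\beta$, and suppose all solutions of \eqref{eq:fix} for $(\beta_1,\varepsilon)$ have $A\ge A_0$. Choose a stable sequence $(N_1,p_1,\varepsilon_n)$ with $N_1/n\to\beta_1$, $p_1\le p$, $p_1/p\to1$ and $\varepsilon_n\to\varepsilon$. Sum the increments from $N_1$ to $N$, and apply Theorem \ref{thm:cav} along subsequences. This gives
\[
\liminf n^{-1}\K(N,p,0)\ge(\beta-\beta_1)c_0A_0^6-\beta\varepsilon\log q .
\]
If $\beta>1$, take $\beta_1\in(1,\beta)$ and $\varepsilon$ small. The right side is positive by Theorem \ref{thm:fix}(2).

If $q>q_*$, take $\beta_1=1-\delta$, $\varepsilon=\delta^{3/2}$ and $\beta=\Lambda_0:=1-\delta/2$. For small $\delta$ the right side is positive by Theorem \ref{thm:fix}(3). Positivity of the left side extends to larger $\beta$ by monotonicity.

In both cases, Lemma \ref{lem:var} below gives $c_1>0$ with $\Pro_1(L\ge e^{c_1n})\to1$. Markov's inequality gives $\Pro_0(L\ge e^{c_1n})\le e^{-c_1n}$, which proves singularity. By Lemma \ref{lem:second}, the overlap of a posterior sample cannot vanish along any subsequence. A posterior sample therefore achieves weak recovery.\qed

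\section{Proof of Theorem \ref{thm:cav}}\label{app:cav}
\subsection{Two lemmas}
\begin{lem}\label{lem:var}
Under the planted law, $\operatorname{Var}(\log L)=O(n)$. This remains true if some subjects carry an extra bit $\xi_i\sim\mathrm{Bernoulli}(f_{\sigma_i})$, with $f\in[1/4,3/4]^q$, which is fair under the null.
\end{lem}
\begin{proof}
Generate the data from $O(n)$ independent blocks. There is one block for each row of $\bm U$. There is also one for each subject $i$, holding $\sigma_i$, $Z_i$, and the randomness for its reveal, its bit and its edges to earlier subjects. Let $L_-$ be the likelihood ratio after deleting the corresponding covariate row or subject. It does not depend on that block. By the Efron--Stein inequality, it suffices to show $\E\log^2\rho=O(1)$ for $\rho=L/L_-$.

Here $\rho$ is the conditional density of the deleted data, relative to their null law. It is a posterior average of the corresponding density $\tilde\rho$ given $(\bm\sigma,\bm U)$. The function $t(\log t)_+^2$ is convex, and $t\log^2t\le1$ on $[0,1]$. Applying Jensen's inequality and integrating against the null law gives $\E\log^2\rho\le1+\E\log^2\tilde\rho$.

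Finally, $|\log\tilde\rho|\le C(1+D)+|v\cdot Z|+|v|^2/2$. Here $D$ is the number of deleted edges, and $v$, $Z$ are the signal and noise in the deleted covariates. Both $\E D^2$ and $\E|v|^4$ are bounded.
\end{proof}

\begin{lem}\label{lem:gauss}
Let $v$ be a vector of any dimension, depending on the latent variables, with $\E|v|^2=O(1)$. Let $\bar v=\E_\Y v$, and let $v'$ be a conditionally independent copy of $v$ given $\Y$. Suppose $(v-\bar v)\cdot(v'-\bar v)\to0$ in probability. Then
\[
\sup_{|\phi|\le1}\big\|\E_\Y\big[\phi\,\big(\mathsf N(v,I)-\mathsf N(\bar v,I)\big)\big]\big\|_{\rm TV}\to0
\]
in probability, where $\phi$ ranges over functions of the latent variables.
\end{lem}
\begin{proof}
The event $|v-\bar v|>M$ contributes $O(M^{-2})$ in expectation. The rest of the signed measure has a density with respect to $\mathsf N(\bar v,I)$. The squared $L^2$ norm of this density is at most
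\[
\E_\Y\Big[\big|e^{(v-\bar v)\cdot(v'-\bar v)}-1\big|\,\mathbf 1\{|v-\bar v|\le M,\ |v'-\bar v|\le M\}\Big].
\]
This tends to zero in mean by bounded convergence. Now let $M\to\infty$.
\end{proof}

\subsection{Decorrelation and the empirical law}
Relabeling the communities, and the specialized layers with them, preserves the model. So $W$ is symmetric. Let $x^i$ be the posterior of $\sigma_i$, with mean $\bar e_i$. An increment of $\mathsf a$ equals $1/r$ times the mean square change of $\bar e_1$. By stability, all systems between $S(N,p-2,\varepsilon_n)$ and $S(N+1,p,\varepsilon_n+n^{-1/4})$ therefore have the same limit $W$. The rest of this subsection applies to both $S(N,p-2,\varepsilon_n)$ and $S(N,p,\varepsilon_n)$.

Put $M=\lfloor n^{2/3}\rfloor$. Raising $\varepsilon_n$ by $n^{-1/4}$ amounts to revealing an independent random set of subjects. With probability tending to one, this set has more than $M$ elements. By exchangeability, revealing any fixed set of at most $M$ other labels changes $x^i$ by $o(1)$ in $L^2$, uniformly. The chain rule gives part 1.

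Next attach bits, as in Lemma \ref{lem:var}, to subjects $1,\dots,M$. The resulting change in $\log L$ is
\[
\sum_{i\le M}\log\big(2\,\Pro(\xi_i\mid\Y,\xi_1,\dots,\xi_{i-1})\big),
\]
and its variance is $O(n)=o(M^2)$. The summands are bounded. Let $\mathsf H$ be the binary entropy. By the previous paragraph, the conditional mean of the $i$th summand given $(\Y,\xi_1,\dots,\xi_{i-1})$ is $\log2-\mathsf H(\av{f(1+x^i)})+o_{L^2}(1)$. The martingale part has variance $O(M)$. Hence the average of $\mathsf H(\av{f(1+x^i)})$ over $i\le M$ has vanishing variance. By exchangeability, so does the average over $i\le N$.

Let the random measure $\Pi$ be any subsequential limit in law of $N^{-1}\sum_i\delta_{x^i}$. Almost surely, $\Pi$ and $W$ give the same integral to $\mathsf H(\av{f(1+x)})$ for all rational $f$, and hence for all $f\in[1/4,3/4]^q$. Take $f=1/3+tg$ with $\av g=0$, and differentiate at $t=0$. No derivative of $\mathsf H$ vanishes at $1/3$, so all moments of $\av{gx}$ agree. Thus $\Pi=W$. We have shown that, in probability,
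\begin{equation}\label{eq:emp}
\frac1N\sum_i\delta_{x^i}\to W,\qquad\frac1N\sum_i\bar e_i\bar e_i^\top\to AI,\qquad\frac1N\sum_i(e_{\sigma_i}-\bar e_i)(e_{\sigma_i'}-\bar e_i)^\top\to0 ,
\end{equation}
where $A=A(W)$ and $\bm\sigma'$ is a posterior sample. The second limit uses the symmetry of $W$. The third follows by computing its second moment and using part 1.

\subsection{Adding two covariates}
Start from $S(N,p-2,\varepsilon_n)$ and add two covariate rows, with latent vectors $u_1,u_2\in\mathbb R^r$. Apply Lemma \ref{lem:gauss} for each fixed $(u_1,u_2)$, using \eqref{eq:emp}. It shows that replacing $e_{\sigma_i}$ by $\bar e_i$ in the new rows changes the joint law of $u_1,u_2$ and all the data by $o(1)$ in total variation. The same holds after adjoining a posterior sample $(u_1',u_2')$, since this at most triples the distance.

In the modified model, the pairs $(u_j,u_j')$ are independent and Gaussian given the old data. Their cross-covariance is $Q(I+Q)^{-1}$, where $Q=(\mu/n)\sum_i\bar e_i\bar e_i^\top\to\beta\mu AI$. Put $\alpha=\beta\mu A/(1+\beta\mu A)$. All four vectors are standard Gaussian in both models, so uniform integrability gives, in the true model,
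\[
\E\tr\big[(u_1u_1'^\top-\alpha I)(u_2u_2'^\top-\alpha I)^\top\big]\to0 .
\]
The rows are exchangeable. Hence in $S(N,p,\varepsilon_n)$ a posterior sample $\bm U'$ satisfies $\bm U^\top\bm U'/p\to\alpha I$ in $L^2$. Let $\bar{\bm U}=\E_\Y\bm U$. Taking conditional expectations yields
\begin{equation}\label{eq:U}
\frac\mu n\bar{\bm U}^\top\bar{\bm U}\to hI,\qquad\frac1n(\bm U-\bar{\bm U})^\top(\bm U'-\bar{\bm U})\to0,
\end{equation}
where $h=\mu\alpha/\gamma$ is the value in \eqref{eq:fix}.

\subsection{Adding one subject}
Add a subject to $S(N,p,\varepsilon_n)$, with neighbour sets $D_1,\dots,D_m$ and a covariate vector. Let $\rho_a$ be the density of these new data, relative to their null law, given $\Y$ and the new label $a$. Given $(\bm\sigma,\bm U)$, the covariate vector has law $\mathsf N(\sqrt{\mu/n}\,\bm Ue_a,I)$, and the neighbour sets have density
\[
\prod_k\prod_{i\in D_k}\big(1+\theta_ke_a^\top P_ke_{\sigma_i}\big)\prod_{i\notin D_k}\Big(1-\frac{d_k\theta_ke_a^\top P_ke_{\sigma_i}}{n-d_k}\Big)\le Cq^{\sum_k|D_k|}.
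\]
Draw $\Y$ from the planted law, and draw the new data independently from the null. The displayed bound then has bounded second moment. We make three replacements, each of which changes $\rho_a$ by $o(1)$ in $L^1$.
\begin{itemize}
\item Replace $\bm U$ by $\bar{\bm U}$, using Lemma \ref{lem:gauss} and \eqref{eq:U}.
\item Replace the products over $i\notin D_k$ by $1$, using $n^{-1}\sum_ie_{\sigma_i}\to0$.
\item Factorize the remaining posterior expectation, using part 1. The sets $D_k$ are disjoint with probability tending to one.
\end{itemize}
By \eqref{eq:emp} and \eqref{eq:U}, the vector $(\rho_a)$ converges in law to
\[
\rho_a^*=e^{\sqrt h\,Z\cdot e_a-hr/2}\prod_k\prod_{i=1}^{N_k}\big(1+(K_kx^{k,i})_a\big),
\]
where $Z\sim\mathsf N(0,I)$, $N_k\sim\mathrm{Poisson}(\beta d_k)$ and $x^{k,i}\sim W$ are independent. Both $\rho_a$ and $\rho_a^*$ are nonnegative with mean one, so the $\rho_a$ are uniformly integrable.

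By \eqref{eq:schur}, the $\rho_a^*$ are the likelihoods of the observation defining $F_1(W,\beta,h)$. Allowing for its own reveal, the new label therefore has limiting posterior law $\varepsilon W_{\rm id}+(1-\varepsilon)F_1$. By exchangeability and stability, this limit is $W$. This proves part 2.

By data processing, Pinsker's inequality and Fatou's lemma, the limit inferior in part 3 is at least $\frac12(\E|\av{\rho^*}-1|)^2$. With $b=\beta\lambda^2A+h\ge A/C$, we have $\E\rho_a^*\rho_{a'}^*=\exp(b\,e_a\cdot e_{a'})$. Hence
\[
\operatorname{Var}\av{\rho^*}=\frac{e^{rb}+re^{-b}}q-1\ge\frac{A^2}C,\qquad\text{while}\qquad\E\av{\rho^*}^4\le C .
\]
H\"older's inequality gives $\E|\av{\rho^*}-1|\ge A^3/C$, which proves part 3.\qed

\section{Proof of Theorem \ref{thm:sub}}\label{app:sub}
Let $x\sim W$ and $w\sim V$ be independent. Primes mark quantities attached to $V$. Define
\[
T=\frac1r\E\av{x^3},\qquad H=\frac1r\E\av{x^2}^2,\qquad\nu=x+w+xw-s .
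\]

\subsection{An expansion, and the case $q\ge5$}
For scalars $z>-1$,
\begin{equation}\label{eq:varrho}
z\log(1+z)=z^2-\frac{z^3}2+\varrho(z),\qquad\varrho(z)=z^4\int_0^1\frac{u^2\,du}{1+uz}.
\end{equation}
Since $\av{1+ux}=1$, the Cauchy--Schwarz inequality gives $\av{\varrho(x)}\ge\av{x^2}^2/3$. Therefore
\begin{equation}\label{eq:skew}
T\ge\tfrac23H\qquad\text{for every skewed law.}
\end{equation}

\begin{lem}\label{lem:exp}
For symmetric $W$ and $V$,
\[
A(W\star V)=A+A'+(q-4)AA'-2TA'-2AT'-\frac{q-3}{q-2}TT'+R,
\]
where
\[
0\le R=\frac1r\E\frac{s^2\av{\nu^2}}{1+s}\le rAA'+\frac r{q-2}TT'.
\]
For $q=2$ the terms containing $T$ or $T'$ are omitted.
\end{lem}
\begin{proof}
Let $\E_\pi$ average over permutations of the coordinates of $w$, applied at the same time to a vector $g$. For distinct indices, $\E_\pi w_ag_b=-\av{wg}/r$ and $\E_\pi w_aw_bw_c=2\av{w^3}/(r(q-2))$. Hence, for any fixed vector $f$,
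\[
\E_\pi\av{fg}=\av f\av g,\qquad\E_\pi[s\av{fg}]=\frac{\av{xf}\av{wg}}r,\qquad\E_\pi s^3=\frac{\av{x^3}\av{w^3}}{r(q-2)}.
\]
We have $rA(W\star V)=\E[\av{\nu^2}/(1+s)]$. When $s=-1$, $\nu=0$ and the ratio is read as zero. Substitute $1/(1+s)=1-s+s^2/(1+s)$ and
\[
\av{\nu^2}=\av{x^2}+\av{w^2}+\av{x^2w^2}+2s+2\av{x^2w}+2\av{xw^2}-s^2 .
\]
This gives the identity. Since $x\star w$ is a posterior, $\av{\nu^2}\le r(1+s)^2$. So $R\le\E s^2+\E s^3$, which is the stated bound.
\end{proof}

Since $x_a^2\le r\av{x^2}$, we have $\av{(1+x)(r\av{x^2}-x^2)}\ge0$, which gives $T\le(q-2)A$. For skewed laws, $T,T'\ge0$. After inserting the bound on $R$, the cubic terms in Lemma \ref{lem:exp} sum to
\[
-2TA'-2AT'+\frac2{q-2}TT'\le0 .
\]
This proves the theorem for $q\ge5$.

\subsection{Three communities}
Let $\omega=e^{2\pi i/3}$, and write $x_j=2\re(z\omega^j)$ and $w_j=2\re(z'\omega^j)$. Put $a=|z|^2$ and $b=|z'|^2$. Then $A=\E a$, $H=2\E a^2$ and $s=2\re(z\bar z')$. Also $\nu_j=2\re(\zeta\omega^j)$, where $\zeta=z+z'+\bar z\bar z'$ satisfies $|\zeta|\le1+s$. Thus
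\[
R=\E\frac{s^2|\zeta|^2}{1+s}\le\E[s^2|\zeta|],\qquad|\zeta|^2=a+b+ab+s+2\re(z^2z'+zz'^2).
\]
Let $\E_\omega$ average over the three rotations of $z'$, and put $v=a+b$. Then $\E_\omega s^2=2ab$ and
\begin{align*}
\E_\omega[s^2|\zeta|^2]&=2ab(a+b+ab)+2\re(z^3\bar z'^3+a^2z'^3+b^2z^3)\\
&\le2ab\big[a+b+ab+\sqrt{ab}\,(1+\sqrt a+\sqrt b)\big]\le\tfrac12ab\,(7v+3v^2).
\end{align*}
The last step uses $\sqrt{ab}\le v/2$ and $\sqrt a+\sqrt b\le v+1/2$. By Cauchy--Schwarz,
\[
R\le\E\big[ab\sqrt{7v+3v^2}\big]\le\E\big[ab\,(\tfrac45+\tfrac83v)\big],
\]
because $\frac{16}{25}-\frac{41}{15}v+\frac{37}9v^2$ has negative discriminant. By \eqref{eq:skew}, $2TA'+2AT'\ge\frac83\E[abv]$. Lemma \ref{lem:exp} now gives $A(W\star V)\le A+A'-AA'/5$.

\subsection{Four communities}
Use the coordinates
\[
1+x=\big((1+y)(1+t),\ (1+y)(1-t),\ (1-y)(1+u),\ (1-y)(1-u)\big).
\]
Since $J<\infty$, we have $|y|,|t|,|u|<1$, and all logarithms below are integrable. The law is invariant under $t\mapsto-t$, under $u\mapsto-u$, and under $(y,t,u)\mapsto(-y,u,t)$.

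Put $\eta=(1+y)t$ and $\zeta=(1-y)u$. The numbers $y_1=y$, $y_2=(\eta+\zeta)/2$ and $y_3=(\eta-\zeta)/2$ equal $(x_1+x_j)/2$ for $j=2,3,4$. Their squares are exchangeable and sum to $\av{x^2}$, so $A=\E y^2$. Let $M=\E y^4$. From $\eta\zeta=y_2^2-y_3^2$ and $\E y^2\eta^2=\E y_1^2(y_2^2+y_3^2)$, we get
\begin{equation}\label{eq:M}
2M=\E[\eta^2\zeta^2+y^2\eta^2]\le\E\big[(1-y^2)^2t^4+y^2(1+y)^2t^2\big],
\end{equation}
where the inequality uses $2t^2u^2\le t^4+u^4$.

\paragraph{Step 1: a consequence of skewness.}
Let $g(v)=\sum_{k\ge1}g_kv^k$, where $g_1=1$, $g_2=1/8$ and $g_k=1/(k\sqrt{2k-1})$ for $k\ge3$. We claim that
\begin{equation}\label{eq:step1}
\E\big[\sqrt{1-y^2}\,g(t^2)\big]\le2A-M .
\end{equation}
The two expressions for $J$ in Section \ref{sec:bp} read
\[
2J=\E[\eta\artanh t],\qquad3J=\E\big[y\artanh y+\tfrac12y\log(1-t^2)+\eta\artanh t\big].
\]
Subtract the first from twice the second, and expand in powers of $t$:
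\[
4J=\E\Big[2y\artanh y+\sum_{k\ge1}\frac{k-(k-1)y}{k(2k-1)}\,t^{2k}\Big].
\]
Now use $J\le A$, $y\artanh y\ge y^2+y^4/3$ and \eqref{eq:M}. This gives
\[
2A-M\ge\E\Big[\Big(1-\frac{y^2(1+y)^2}6\Big)t^2+\frac{2-y-(1-y^2)^2}6\,t^4+\sum_{k\ge3}\frac{k-(k-1)y}{k(2k-1)}\,t^{2k}\Big].
\]
It remains to check that the coefficient of $t^{2k}$ is at least $g_k\sqrt{1-y^2}$.
\begin{itemize}
\item For $k=1$, it suffices that $(1+y)^2(1+\sqrt{1-y^2})\le6$. This holds because $1+y\le2$ and $(1+y)(1+\sqrt{1-y^2})\le(1+1/\sqrt2)^2<3$.
\item For $k=2$, the numerator is at least $1-y+y^2\ge3/4$.
\item For $k\ge3$, use $(k-(k-1)y)^2-(2k-1)(1-y^2)=(k-1-ky)^2$.
\end{itemize}

\paragraph{Step 2: a scalar inequality.}
Let $\psi(a)=(\sqrt{1+a}+\sqrt{1-a})/2$ and
\[
\Phi(a)=8(1-\psi(a))=\sum_{k\ge1}f_ka^{2k},\qquad f_k=\frac{8}{(4k-1)16^k}\binom{4k}{2k}.
\]
Here $f_1=1$, and $f_2/2=5/32\le g_2+g_3$. For $k\ge3$, the bound $\binom{4k}{2k}\le16^k/\sqrt{4k}$ gives $f_k/2\le2g_{2k-1}\le g_{2k-2}+g_{2k-1}$. Hence $g(v)\ge v+\frac12\sum_{k\ge2}f_kv^{2k-1}$ on $[0,1]$. Since $2(vv')^k\le v^{2k-1}v'+vv'^{2k-1}$, it follows that
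\begin{equation}\label{eq:step2}
\Phi(tt')\le g(t^2)\,g(t'^2).
\end{equation}

\paragraph{Step 3: combining the observations.}
Put
\[
X=1+tt',\qquad Y=1+uu',\qquad\alpha=\frac{(1+y)(1+y')}{2(1+yy')},\qquad G=\frac{(1-y^2)(1-y'^2)}{1+yy'} .
\]
Then $1+s=(1+yy')S$, where $S=\alpha X+(1-\alpha)Y$. The $y$-coordinate $y_\star$ of $x\star w$ satisfies $(1+y_\star)/2=\alpha X/S$. Therefore
\[
(1+s)(1-y_\star^2)=G\,\frac{XY}S\ge G\,\big(2\sqrt{XY}-S\big).
\]
Average over the signs of $t'$ and $u'$. The last bracket becomes $2\psi(tt')\psi(uu')-1$, which is at least $1-\frac14\Phi(tt')-\frac14\Phi(uu')$. By symmetry,
\[
1-A(W\star V)\ge\E G-\tfrac12\E[G\,\Phi(tt')].
\]
Averaging over the sign of $y'$ gives
\[
\E G=\E\frac{(1-y^2)(1-y'^2)}{1-y^2y'^2}\ge(1-A)(1-A')+(A-M)(A'-M').
\]
Also $G\le\sqrt{(1-y^2)(1-y'^2)}$. So \eqref{eq:step1} and \eqref{eq:step2} give $\E[G\,\Phi(tt')]\le(2A-M)(2A'-M')$. Altogether,
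\[
A+A'-A(W\star V)\ge AA'+(A-M)(A'-M')-\tfrac12(2A-M)(2A'-M')=\tfrac12MM'>0 .
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:fix}}\label{app:fix}
Let $W$ solve \eqref{eq:fix}, and write $A=A(W)$. For $h\ge0$ put $b=\beta\lambda^2A+h$. Write $A_t,T_t,H_t$ for the functionals of $F_t=F_t(W,\beta,h)$. Unless stated otherwise, $h$ is the value in \eqref{eq:fix}.

Realize $F_t$ by Poisson arrivals and a Brownian observation up to time $t$. Between arrivals, the posterior mean follows the standard filtering equation $d\bar e=\sqrt h\,\Sigma\,d\mathsf B$. Here $\Sigma$ is the posterior covariance of $e_\sigma$, and $\mathsf B$ is a Brownian motion. The identity $(e_a\cdot e_{a'})^2=r+(q-2)\,e_a\cdot e_{a'}$ gives
\[
\tr\Sigma^2=r+(q-4)\av{x^2}-2\av{x^3}+\av{x^2}^2 .
\]
By It\^o's formula, $A_t$ is continuously differentiable, with
\begin{equation}\label{eq:flow}
\dot A_t=\beta\sum_kd_k\big[A(F_t\star V_k)-A_t\big]+h\big[1+(q-4)A_t-2T_t+H_t\big].
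\end{equation}
The Gaussian observation has $J=th$. So additivity gives
\begin{equation}\label{eq:J}
J(F_t)=t\Big(\beta\sum_kd_kJ(V_k)+h\Big).
\end{equation}

\subsection{Proof of part 1}
Write $\Delta=J-A$.

\begin{lem}\label{lem:edge}
Suppose $J(W)<\infty$. For a global layer, $\Delta(V_k)\le\theta_k^3\Delta(W)$. For a specialized layer, $\Delta(V_k)\le\theta_k^3\frac{r-1}{r^2}\Delta(W)$, provided $\theta_k\le0.31$ when $q=3$, and $\theta_k\le0.4$ when $q\ge4$.
\end{lem}
\begin{proof}
By \eqref{eq:varrho}, $r\Delta=\E\av{\varrho(x)-x^3/2}$. For a global layer, $K_kx=\theta x$. The claim follows from $\varrho(\theta z)\le\theta^3\varrho(z)$, which holds since $\theta/(1+\theta v)\le1/(1+v)$ for $v>-1$.

For a layer specialized to $c$, the vector $K_kx$ has one entry $\theta x_c$ and $r$ entries $-\theta x_c/r$. So $\av{(K_kx)^3}=\theta^3\frac{r-1}{r^2}x_c^3$. By \eqref{eq:varrho}, it suffices to show that for $-1<v\le r$,
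\[
\frac{\theta(1+v)}q\Big[\frac1{1+\theta v}+\frac{r^{-3}}{1-\theta v/r}\Big]\le\frac{r-1}{r^2}.
\]
The left side increases in $v$. At $v=r$, the inequality is equivalent to
\[
1+\frac\theta{r(1-\theta)}\le\frac r{1+r\theta}.
\]
For $r=2$ and $\theta\le0.31$, the two sides are separated by $1.23$. For $r\ge3$ and $\theta\le0.4$, the left side is at most $11/9$ and the right side is at least $15/11$.
\end{proof}

Let $\beta=1$ and $\varepsilon=0$, and suppose for a contradiction that $A>0$. Then $0<b\le A$. Each $J(V_k)$ is finite because $\theta_k<1$, so $J(W)<\infty$ by \eqref{eq:J}. A specialized layer has $\theta_k^2\le r/(7q)$, so Lemma \ref{lem:edge} applies to every layer. By \eqref{eq:J},
\[
\Delta(W)=\sum_kd_k\Delta(V_k)+b-A\le\vartheta\,\Delta(W)\qquad\text{for some }0\le\vartheta\le\sum_k\theta_k\lambda_k^2<1 .
\]
Hence $W$ is skewed. By Lemma \ref{lem:edge}, so is every $V_k$. Consequently $J(F_t)\le tb$, for any choice of $h\ge0$.

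\begin{lem}\label{lem:bar}
Let $b>0$ and $\ell\ge0$. Suppose $\dot A_t<b+\ell A_t$ whenever $F_t$ is nontrivial and skewed. Then $A_1<b(e^\ell-1)/\ell$, where the right side means $b$ if $\ell=0$.
\end{lem}
\begin{proof}
Let $\dot f=b+\ell f$ with $f(0)=0$, and put $D_t=e^{-\ell t}(f(t)-A_t)$. If $t>0$ and $D_t\le0$, then $A_t\ge f(t)\ge tb\ge J(F_t)$. So $F_t$ is nontrivial and skewed, and $\dot D_t>0$. If $D_1\le0$, then $D$ attains a nonpositive minimum over $[0,1]$ at some $t>0$. At that time $\dot D_t\le0$, a contradiction.
\end{proof}

When $F_t$ is nontrivial and skewed, $H_t>0$. By \eqref{eq:skew}, the Gaussian term of \eqref{eq:flow} is then at most
\begin{equation}\label{eq:slack}
h\big[1+(q-4)A_t-H_t/3\big].
\end{equation}

\paragraph{The case $q\le4$.}
For $q=2$ we have $T=0$, so \eqref{eq:skew} already contradicts $A>0$. For $q=3,4$, Theorem \ref{thm:sub} and \eqref{eq:slack} verify the hypothesis of Lemma \ref{lem:bar} with $\ell=0$. Then $A=A_1<b\le A$, a contradiction.

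\paragraph{The case $q\ge5$.}
Put $c=q-4$ and $v=cA\le q-4$. The condition $q\le q_*$ says $\mu A\ge v/(2\kappa)$. Hence
\begin{equation}\label{eq:bA}
\frac bA=1-\frac{\kappa\mu A}{1+\mu A}\le1-\frac{\kappa v}{2\kappa+v}\le\frac{6+3v}{6+6v+v^2}\le\frac{\log(1+v)}v .
\end{equation}
The middle inequality is equivalent to $\lambda^2\le1/(4+v)$, which holds since $\lambda^2\le1/q$. The last one holds because $\log(1+v)-\frac{6v+3v^2}{6+6v+v^2}$ has derivative $\frac{v^4}{(1+v)(6+6v+v^2)^2}$.

\emph{Suppose $v\ge3$.} By Theorem \ref{thm:sub} and \eqref{eq:slack}, Lemma \ref{lem:bar} applies with $\ell=cb+r\lambda^2A$. It gives $v<e^\ell-1$. On the other hand, the first inequality in \eqref{eq:bA} and $q\lambda^2\le0.1$ give
\[
\ell\le\frac{v(2+\lambda^2v)}{2+v}+0.1\le\frac{2.1\,v}{2+v}+0.1<\log(1+v).
\]
The last inequality holds at $v=3$, where it reads $1.36<\log4$, and the gap increases for $v\ge3$. This is a contradiction.

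\emph{Suppose $v\le3$.} By \eqref{eq:bA}, we may increase $h$ until $cb=\log(1+v)$. This adds information, so $A\le A_1$. The new value satisfies
\[
h\ge\big(\tfrac13\log4-\tfrac1{50}\big)A>0.44\,A .
\]
Assumption \ref{as} gives $\theta_k\le\lambda<1/7$. By Lemma \ref{lem:edge}, $V_k$ would still be skewed if $\theta_k$ were doubled. Doubling multiplies $T$ by $8$ and $H$ by $16$. So \eqref{eq:skew} improves to $T(V_k)\ge\frac43H(V_k)$.

For $w\sim V_k$ we have $6/7\le1+w_a\le1+q\lambda$, and hence $1+s\ge6/7$. Writing $\nu=w+(x(1+w)-s)$ gives $\av{\nu^2}\le2\av{w^2}+2(1+q\lambda)^2\av{x^2}$. The remainder in Lemma \ref{lem:exp} for the pair $(F_t,V_k)$ therefore satisfies
\[
R\le\tfrac73\big[A_tH(V_k)+(1+q\lambda)^2H_tA(V_k)\big].
\]
The first term is absorbed by $-2A_tT(V_k)$. When $F_t$ is nontrivial and skewed, the other cubic terms are nonpositive. Then \eqref{eq:flow} and \eqref{eq:slack} give
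\[
\dot A_t\le b(1+cA_t)+H_t\big[\tfrac73(\lambda+q\lambda^2)^2A-\tfrac13h\big]<b(1+cA_t),
\]
because $\frac73(\frac17+\frac1{10})^2<0.14<0.44/3$. Lemma \ref{lem:bar} with $\ell=cb$ yields $A_1<(e^{cb}-1)/c=A$, a contradiction.\qed

\subsection{Proof of parts 2 and 3}
Every symmetric law has $|T|\le rA$ and $H\le rA$. So Lemma \ref{lem:exp} and \eqref{eq:flow} give $\dot A_t=b(1+O(A_t))$. Uniformly for bounded $\beta$ and $t\le1$,
\begin{equation}\label{eq:first}
A_t=tb+O(A^2),\qquad b=\beta A-\beta^2\kappa\mu A^2+O(A^3),\qquad A=A_1+\varepsilon(1-A_1).
\end{equation}
If $\beta>1$ and $\varepsilon>0$, then $A>0$ and $A\ge\beta A-CA^2$. Hence $A\ge(\beta-1)/C$, which proves part 2.

For part 3 we need the following bound, valid for all symmetric laws $F$ and $V$:
\begin{equation}\label{eq:H}
H(F\star V)\le H(F)+H(V)+CA(F)A(V).
\end{equation}
To prove it, let $\Psi(x,w)=\E_\pi\big[(1+s)\av{(x\star w)^2}^2\big]-\av{x^2}^2-\av{w^2}^2$. This function is bounded. On the region $\min(\av{x^2},\av{w^2})\le1/(4r)$ we have $|s|\le1/2$, so there it is smooth with bounded derivatives. It vanishes when either argument is zero. Its gradient in that argument vanishes too, by permutation invariance. Taylor's theorem in both arguments gives $|\Psi|\le C\av{x^2}\av{w^2}$ on this region. Elsewhere the same bound follows from boundedness. This proves \eqref{eq:H}.

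Suppose part 3 fails. Then there are solutions with $\beta=1-\delta$ and $\varepsilon=\delta^{3/2}$, along which $\delta\to0$ and $A\to0$. By \eqref{eq:first}, $\varepsilon\le2\delta A+CA^2=o(A)$.

By It\^o's formula, the Brownian observation contributes at most $ChA_t$ to $\dot H_t$. Put $\bar\theta=\max_k\theta_k<1$. Then \eqref{eq:H} and \eqref{eq:schur} give
\[
\sup_{t\le1}H_t\le\sum_kd_kH(V_k)+CA^2\le\bar\theta^2H(W)+CA^2 .
\]
Since $H(W)\le r\varepsilon+H_1$, it follows that $H=o(A)$ for $W$, for each $V_k$, and for $F_t$ uniformly in $t$. Every symmetric law $V$ has $|T(V)|\le C\sqrt{A(V)H(V)}$. So $T=o(A)$ for these laws as well.

Lemma \ref{lem:exp}, with $R\ge0$, and \eqref{eq:flow} now give $\dot A_t\ge b(1+(q-4)A_t)-o(A^2)$. Integrating and using \eqref{eq:first},
\[
A_1\ge(1-\delta)A+\Big(\frac{q-4}2-\kappa\mu-o(1)\Big)A^2 .
\]
The coefficient of $A^2$ tends to $(q-q_*)/2>0$. So, eventually,
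\[
\tfrac12\delta^{3/2}\le A-A_1\le\delta A-\tfrac14(q-q_*)A^2\le\frac{\delta^2}{q-q_*}.
\]
This is false for small $\delta$.\qed

\end{document}
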